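# The Delay Price of Per-User Potential Functions in OFDMA Power and Subband Allocation Is √K

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much delay is lost when the potential function of a $K$-user OFDMA uplink is replaced by a sum of per-user functions, so that power and subbands can be allocated by the auction of Cui and Lau. We compare the best such auction with the best centralized policy at equal average power, for statistically identical users and power budgets approaching the minimum needed for stability. The worst-case ratio of the two delays is exactly $\sqrt K$. For each system, the ratio is determined within a factor $2.5$ by $K$ and one explicit parameter $\chi$, and it tends to $1$ as $K\to\infty$ if and only if $\chi=o(K)$. The per-user functions computed under best-CSI allocation lose more than $K/2$ in the worst case. Decentralization itself costs little: an auction with *shaded* bids and the same signaling is always within a factor $1.76$ of optimal. The main tool is an equipartition inequality, which gives both the converse and the achievability bounds.

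## I. Introduction

Delay-optimal resource allocation depends on both the channel state information (CSI) and the queue state information (QSI), and its state space is exponential in the number of users. A standard remedy is to solve one small problem per user and let the users bid for the channel. Salodkar, Karandikar and Borkar [2] used transmission rates as bids. Cui and Lau [1] derived an auction from an additive approximation of the Q-factor. They computed each user's term as though every subband went to the user with the best CSI, and argued that the scheme is asymptotically optimal for many users. For index policies in restless bandits, many-user optimality holds under a stability condition [3].

A second line of work studies delay when the power budget exceeds the minimum by a small amount $\Delta$. Berry and Gallager [4] proved a single-user lower bound of order $\Delta^{-1/2}$. Neely [5] extended it to several users and attained it up to a logarithmic factor. For a single queue with controlled arrivals, Qu and Varma [6] obtained bounds matching up to a constant. These results describe the dependence on $\Delta$, but do not compare additive and centralized control. Three issues remain.

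- **The Price of Additivity.** How much can the best per-user functions lose? A lower bound must cover all of them, including asymmetric and nonconvex ones.
- **The Effect of Many Users.** More users make each user's influence smaller, but also sharpen the competition for each subband. Which effect wins?
- **The Cause of the Loss.** Is the loss due to local QSI, or to the use of one marginal value for both the bid and the transmit power?

In this paper, we settle these issues for identical users as $\Delta\to0$. The worst-case loss is more than $K/2$ for the best-CSI functions, exactly $\sqrt K$ for the best additive functions, and less than $1.76$ with shaded bids.

The queues under an auction are not reversible, and we have no formula for their stationary law. We use instead the principle that heat flows from hot to cold in a Langevin system with two temperatures (see, e.g., [7]). That principle is classical. Our observation is that, for an additive potential, it restricts the control of the total backlog to at most a fraction $1/K$ of the excess power.

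## II. System Models

We use the exponential packet model of [1, Sec. V] in the limit of short slots, with identical users, continuous fading and unlimited buffers. Table I lists the main notation.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $K\ge2$, $N$ | numbers of users and subbands |
| $\lambda$, $r=K\lambda/N$ | arrival rate per user, spectral efficiency |
| $v_k$, $b_k$ | water level and bidding level of user $k$ |
| $P_*$, $\Delta$ | minimum power, excess power |
| $\delta$, $a$, $\chi=a/\delta$ | rate sensitivities and their ratio |
| $\gamma$ | $\sqrt\chi/K$ |
| $\Pi$, $\Pi^\perp$ | projections onto $\mathbf 1=(1,\dots,1)$ and its orthogonal complement |
| $-\zeta_1>-\zeta_2>\cdots$ | zeros of the Airy function $\mathrm{Ai}$ |
| $\kappa$ | $16\zeta_1^3/27=7.574\ldots$ |

### A. OFDMA Physical Layer Model

**Assumption 1.** The gains $g_{k,n}=|H_{k,n}|^2$ are i.i.d. over users, subbands and slots. The variable $\log g$ has distribution function $F$ and a bounded, continuous, positive density $\varphi$. Moreover, $\mathbb E(\log^+g)^2<\infty$.

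Rayleigh fading is an example. An *action* maps the gains to powers $p_{k,n}\ge0$ and assignments $s_{k,n}\in\{0,1\}$ with $\sum_ks_{k,n}\le1$. Its mean rates and total power are
$$\mu_k=\sum_n\mathbb E\big[s_{k,n}\log(1+p_{k,n}g_{k,n})\big],\qquad P=\sum_{k,n}\mathbb E\,p_{k,n}.\tag{1}$$

### B. Source Model, Queue Dynamics and Control Policy

**Assumption 2.** Packets arrive in independent Poisson streams of rate $\lambda>0$. Their sizes are independent and exponential with mean one.

A *policy* chooses an action for each joint QSI $q\in\mathbb Z_+^K$. The queue process has generator
$$\mathcal Af(q)=\sum_k\Big(\lambda[f(q+e_k)-f(q)]+\mu_k(q)1_{\{q_k>0\}}[f(q-e_k)-f(q)]\Big).\tag{2}$$
Service offered to an empty queue is wasted.

**Definition 1 (Stable Policy).** A policy is *stable* if it has a stationary law $\pi$ with finite mean backlog and finite mean power. With $Q\sim\pi$, its average power is $\mathbb EP(Q)$ and its delay is $\mathbb E\sum_kQ_k/(K\lambda)$.

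## III. Formulation of the Delay-Optimal Auction Problem

### A. Per-Subband Auctions

Define
$$B(v,g)=\max_{p\ge0}\{v\log(1+pg)-p\},\qquad \Phi(v_1,\dots,v_K)=N\,\mathbb E\max_kB(v_k,g_{k,1}).\tag{3}$$
In the auction with *bidding levels* $b\in\mathbb R^K$ and *water levels* $v\in\mathbb R^K$, user $k$ bids $B(b_k,g_{k,n})$ for subband $n$. The highest positive bid wins, and the winner transmits with power $(v_k-1/g_{k,n})^+$.

**Definition 2 (Auction Classes).**

- An *additive auction* has $b_k=v_k=v_k(q_k)$, for arbitrary tables $v_k:\mathbb Z_+\to\mathbb R$.
- A *best-CSI auction* is an additive auction with one common nondecreasing table that satisfies, for some $\theta\in\mathbb R$ and $\beta>0$,
$$v(0)=0,\qquad \lambda v(q+1)=\theta-\beta q+\Phi(v(q)\mathbf 1)/K.\tag{4}$$
- A *shaded auction* with factor $\omega\ge1$ has $v_k=v_k(q_k)$ and $b_k=v_*+(v_k-v_*)/\omega$, with $v_*$ defined in (5).

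**Remark 1 (Relation to the Per-User Q-Factor).** Normalize the multiplier of the total power to one. The greedy policy for a potential $\sum_kW_k(q_k)$ is then the additive auction with $v_k(q)=W_k(q)-W_k(q-1)$. This is the auction of [1, Sec. V-C]. Equation (4) is the per-user fixed point equation of [1, Sec. IV-A] in our model. It is the optimality equation of a single queue, whose optimal table is nondecreasing [8].

### B. Minimum Power and Rate Sensitivities

Define $v_*>0$ and $P_*$ by
$$\mathbb E\log^+\!\big(v_*\max_kg_{k,1}\big)=r,\qquad P_*=K\lambda v_*-\Phi(v_*\mathbf 1).\tag{5}$$
Let $H(t)=t^2/(1-e^{-t})$ for $t>0$, and $H(t)=0$ otherwise. With $p_*=1-F(-\log v_*)^K$, put
$$\delta=\frac{Np_*}{Kv_*},\qquad \chi=1+\frac{K^2}{p_*}\int H(\xi+\log v_*)F(\xi)^{K-2}\varphi(\xi)^2\,d\xi.\tag{6}$$
Let $a=\chi\delta$, $M=\delta\Pi+a\Pi^\perp$, and
$$\widetilde\Phi(y)=\Phi(v_*\mathbf 1+y)-\Phi(v_*\mathbf 1)-\lambda\mathbf 1\cdot y.$$
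For any action, write $\nu=\mu-\lambda\mathbf 1$ and $\ell=P-P_*-v_*\mathbf 1\cdot\nu$.

**Lemma 1 (Local Behavior of the Auction).** Every action satisfies
$$\ell\ge y\cdot\nu-\widetilde\Phi(y)\qquad(y\in\mathbb R^K),\tag{7}$$
with equality for the auction with $b=v=v_*\mathbf 1+y$. The function $\widetilde\Phi$ is convex, is $O(|y|^2)$ globally, and equals $\frac12y^TMy+o(|y|^2)$ near zero. For the auction with $b=v_*\mathbf 1+z$ and $v=v_*\mathbf 1+y$,
$$\begin{aligned}\nu&=\delta y+(a-\delta)\Pi^\perp z+o(|y|+|z|),\\ 2\ell&=\delta|y|^2+(a-\delta)|\Pi^\perp z|^2+o(|y|^2+|z|^2).\end{aligned}\tag{8}$$

*Proof:* See Appendix A.

Thus $\delta$ measures the response of the rates to a common change of level. The larger sensitivity $a$ applies to relative changes, which also move subbands between users.

By (7), $\ell\ge0$, so a stable policy has finite mean rates. Hence $\mathbb E\mathcal Af(Q)=0$ for bounded $f$. Taking $f=\min(q_k,n)$ and $n\to\infty$ gives $\mathbb E[\mu_k;Q_k>0]=\lambda$. Therefore
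$$\mathbb EP(Q)-P_*=\mathbb E\ell+v_*\sum_k\mathbb E[\mu_k;Q_k=0]\ \ge0.\tag{9}$$

### C. The Delay-Optimal Problem

**Problem 1.** Let $j\in\{\mathrm{opt},\mathrm{add},\mathrm{bc},\mathrm{sh}\}$ denote all policies, additive auctions, best-CSI auctions and shaded auctions, respectively. Let $D_j(\Delta)$ be the infimum of the delay over stable policies of class $j$ with average power at most $P_*+\Delta$. Determine
$$\underline\rho_j=\liminf_{\Delta\downarrow0}\frac{D_j(\Delta)}{D_{\rm opt}(\Delta)},\qquad \overline\rho_j=\limsup_{\Delta\downarrow0}\frac{D_j(\Delta)}{D_{\rm opt}(\Delta)}.$$

The tables may depend on $\Delta$ and on all system parameters. We write $\underline C_j$ and $\overline C_j$ for the lower and upper limits, as $\Delta\downarrow0$, of
$$\frac{2a\,\Delta\,D_j(\Delta)^2}{\kappa K}.\tag{10}$$

## IV. Delay Performance of Additive and Shaded Auctions

### A. Reduction to the Diffusion Scale

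**Definition 3 (Stationary Pair).** A *stationary pair* is a random vector $X\in\mathbb R_+^K$ and a vector field $u$ such that $L:=\mathbb E\sum_kX_k<\infty$, $\mathbb E|u(X)|^2<\infty$, and
$$\mathbb E\big[\nabla^2f(X)-u(X)\cdot\nabla f(X)\big]=0\qquad(f\in C_c^\infty(\mathbb R^K)).\tag{11}$$

Here $\nabla^2$ is the Laplacian. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm under the law of $X$. A square integrable field $w$ is *separable* if each $w_k$ depends only on $x_k$.

**Lemma 2 (Limits of Policies).** If $\underline C_j<\infty$, there is a stationary pair with
$$C:=\frac{aL^2\langle u,M^{-1}u\rangle}{\kappa K^3}\le\underline C_j.$$
For $j\in\{\mathrm{add},\mathrm{bc}\}$, it has $u=Mw$ with $w$ separable.

*Proof:* See Appendix B.

### B. The Equipartition Inequality

**Lemma 3 (Equipartition).** Let $(X,u)$ be a stationary pair with $u=(\delta'\Pi+a'\Pi^\perp)w$, where $w$ is separable and $0<\delta'\le a'$. Then
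$$\delta'\|\Pi w\|^2\le\frac1K\langle w,u\rangle.\tag{12}$$
Consequently,
$$\|w\|^2\le T\langle w,u\rangle,\qquad T=\frac1K\Big(\frac1{\delta'}+\frac{K-1}{a'}\Big).\tag{13}$$

*Proof:* See Appendix C.

**Remark 2 (Interpretation).** For an additive auction, the scaled excess power is $\langle w,u\rangle=\delta\|\Pi w\|^2+a\|\Pi^\perp w\|^2$. Only the first term controls the total backlog, and (12) caps its share at $1/K$. When $\chi$ is very large, a centralized controller balances the queues almost for free and spends nearly everything on the total. Delay scales as $\Delta^{-1/2}$, so a factor $K$ in useful power becomes $\sqrt K$ in delay.

### C. Construction and Comparison of the Tables

Let $w_0(x)=-2\mathrm{Ai}'(x-\zeta_1)/\mathrm{Ai}(x-\zeta_1)$ for $x>0$. Airy's equation and the Hadamard product for $\mathrm{Ai}$ give
$$2w_0'-w_0^2+4x=4\zeta_1,\qquad w_0'(x)=\sum_{i\ge1}\frac2{(x-\zeta_1+\zeta_i)^2}\ge\frac2{x^2}.\tag{14}$$
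Thus $w_0$ is increasing and concave, $w_0(0+)=-\infty$, and $w_0(x)\sim2\sqrt x$ as $x\to\infty$.

Our bidding level is $v_*+\lambda\varepsilon Tw_0(\varepsilon q_k)$, modified at very short and very long queues. The constant $T$ comes from (13), and $\varepsilon$ is set by the power budget.

**Lemma 4 (Achievability).** For each $\omega\ge1$, shaded auctions with factor $\omega$ and one common table achieve an upper limit in (10) of at most
$$\Psi(\omega)=\Big(1+\frac{\omega(\omega-1)}\chi+\frac{\omega-1}K\Big)\Big(1+\frac{\chi/\omega-1}K\Big).\tag{15}$$

*Proof:* See Appendix D.

The best-CSI table ignores the effect of a user's level on its chance of winning. Its slope is therefore governed by $\delta$ alone.

**Lemma 5 (Slope of the Best-CSI Table).** For $j=\mathrm{bc}$, the pair in Lemma 2 satisfies $\langle w,u\rangle\ge(2/\delta)\sum_k\mathbb EX_k^{-2}$.

*Proof:* See Appendix E.

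### D. Performance Analysis

The preceding lemmas give the following bounds for every system.

**Theorem 1 (Delay Constants).**

1. $\underline C_{\rm opt}\ge1+(\chi-1)/K^2$.
2. $\chi/K\le\underline C_{\rm add}\le\overline C_{\rm add}\le1+(\chi-1)/K$.
3. $\underline C_{\rm add}\ge(1-1/K)^2\big(1+\frac{\chi}{8(K+\chi)}\big)$.
4. $\overline C_{\rm opt}\le\overline C_{\rm sh}\le\inf_{\omega\ge1}\Psi(\omega)$.
5. $\underline C_{\rm bc}\ge2\chi/\kappa$.

**Theorem 2 (Price of Additivity).** Let
$$\Lambda=\sqrt{\frac{K(K+\chi-1)}{K^2+\chi-1}},\qquad \gamma=\frac{\sqrt\chi}K.$$

1. For every system, $0.4\Lambda\le\underline\rho_{\rm add}\le\overline\rho_{\rm add}\le\Lambda<\sqrt K$.
2. For every system, $\underline\rho_{\rm add}^{\,2}\ge K\gamma^2/((1+\gamma)(2+\gamma))$. For each $K\ge2$ and each fading law,
$$\sup_{r>0}\underline\rho_{\rm add}=\sup_{r>0}\overline\rho_{\rm add}=\sqrt K.$$
3. Along any sequence of systems with $K\to\infty$, we have $\overline\rho_{\rm add}\to1$ if and only if $\chi/K\to0$. The same holds for $\underline\rho_{\rm add}$.

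**Theorem 3 (Shaded and Best-CSI Auctions).** For every system,
$$\overline\rho_{\rm sh}<1.76,\qquad \underline\rho_{\rm bc}\ge0.51\sqrt{\frac{\chi}{(1+\gamma)(2+\gamma)}}.$$
Moreover, $\overline\rho_{\rm sh}\to1$ along any sequence of systems with $\gamma\to0$ or $\gamma\to\infty$.

*Proof of Theorems 1–3:* See Appendix F.

**Remark 3 (Implementation).** Shading needs no extra signaling. Each user still observes only local CSI and QSI and sends one bid per subband. The auctions of Lemma 4 are symmetric, so they also meet equal per-user power budgets.

## V. Application to High SNR, Weak Fading and Rayleigh Fading

It remains to evaluate $\chi$ in cases of interest.

**Lemma 6 (Growth of $\chi$).**

1. For fixed $K$ and a fixed fading law, $\chi\to\infty$ as $r\to\infty$.
2. For fixed $K$ and $r$, if $g$ is replaced by $g^\tau$, then $\chi\to\infty$ as $\tau\downarrow0$.
3. In Rayleigh fading, $\chi\sim H(r)\log K$ as $K\to\infty$, uniformly over $r\ge r_0>0$.

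*Proof:* See Appendix G.

Substituting into Theorems 2 and 3 gives two corollaries.

**Corollary 1 (High SNR or Weak Fading).** In cases 1 and 2 of Lemma 6,
$$\liminf\underline\rho_{\rm bc}>K/2,\qquad \underline\rho_{\rm add},\ \overline\rho_{\rm add}\to\sqrt K,\qquad \overline\rho_{\rm sh}\to1.$$

**Corollary 2 (Many Users in Rayleigh Fading).** Let $K\to\infty$ with $r\ge r_0>0$. The best additive auction is asymptotically optimal if and only if $r^2\log K=o(K)$. For fixed $r$ and all large $K$,
$$\underline\rho_{\rm bc}\ge\tfrac12r\sqrt{\log K}.$$

## VI. Discussions

At fixed spectral efficiency in Rayleigh fading, the additive approximation becomes exact as $K$ grows, provided the tables account for competition. With the best-CSI tables, the loss diverges.

Theorem 2 of [1] asserts many-user optimality of the best-CSI tables in a finite-buffer model. We take $\Delta\to0$ first, so Corollary 2 is not a formal counterexample. It does show that, with unlimited buffers, no such guarantee holds uniformly in the power budget.

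The worst-case value $\sqrt K$ and the threshold $\chi=o(K)$ are exact. For an individual system we determine the price only within a factor $2.5$. Heterogeneous users, discrete fading and online learning of the tables are not covered.

## VII. Summary

For identical users near the minimum power, the worst-case delay price of an additive potential function is exactly $\sqrt K$. An equipartition inequality proves both directions and identifies when many users remove the loss. Shading the bids reduces the loss to a universal constant with the same local information and signaling.

## Appendix A: Proof of Lemma 1

On each subband,
$$\sum_k\big(v_ks_{k,n}\log(1+p_{k,n}g_{k,n})-p_{k,n}\big)\le\max_kB(v_k,g_{k,n}),$$
with equality for the auction with $b=v$. Averaging gives (7). It also shows that this auction's rate vector is a subgradient of the convex function $\Phi$ at $v$.

Put $G(t)=t-1+e^{-t}$ for $t\ge0$, so that $B(b,g)=bG(\log^+(bg))$ for $b>0$. Let $J(c,t)=G^{-1}(cG(t))$. Conditioning on the winner's gain gives
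$$\mu_k(b,v)=N\int_{-\log b_k}^\infty(\xi+\log v_k)^+\prod_{i\ne k}F\big(J(b_k/b_i,\xi+\log b_k)-\log b_i\big)\,\varphi(\xi)\,d\xi.$$
The function $G$ is convex, $G'$ is concave, and both vanish at zero. Hence, for $c\in[1/2,2]$,
$$t/2\le J\le2t,\qquad \partial_cJ=\frac{G(t)}{G'(J)}=O(t),\qquad \partial_tJ=\frac{cG'(t)}{G'(J)}=O(1).$$
By Assumption 1 and dominated convergence, $\mu$ is $C^1$ near $b=v=v_*\mathbf 1$.

At that point, $\partial\mu/\partial v=\delta I$. Using $1+G/G'=t/(1-e^{-t})$, we find $\partial\mu_k/\partial b_i=-m$ for $i\ne k$ and $\partial\mu_k/\partial b_k=(K-1)m$, where
$$m=\frac N{v_*}\int H(\xi+\log v_*)F^{K-2}\varphi^2\,d\xi=\frac{a-\delta}K.$$
This proves the first line of (8), and hence the expansion of $\widetilde\Phi$. The global bound follows because $\Phi(v)=O(|v|\log|v|)$ for large $|v|$.

For $y=z$, equality in (7) gives $2\ell=z^TMz+o(|z|^2)$. With $b$ fixed, $\partial P/\partial v_k=v_k\,\partial\mu_k/\partial v_k$, so $\partial\ell/\partial v_k=(\delta+o(1))y_k$. Integrating from $z$ to $y$ gives the second line of (8). ∎

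## Appendix B: Proof of Lemma 2

Choose policies with budgets $\Delta_n\to0$ that attain $\underline C_j$ in the limit. Define $\varepsilon=\varepsilon_n$ by $\lambda^2\varepsilon^2=2\Delta_n$. Then $L_n=\varepsilon\mathbb E\sum_kQ_k$ satisfies $aL_n^2/(\kappa K^3)\to\underline C_j$. We pass to subsequences freely. Constants may depend on the system.

**Step 1: Rate bounds.** By (7) and the global bound on $\widetilde\Phi$, we have $\ell\ge c|\nu|^2$ for some $c>0$. By (9), both $\mathbb E|\nu|^2$ and $\mathbb E[\mu_k;Q_k=0]$ are $O(\varepsilon^2)$. Splitting according to whether $\mu_k\ge\lambda/2$ gives $\Pr[Q_k=0]=O(\varepsilon^2)$. Thus $\tilde\nu_k=\mu_k1_{\{q_k>0\}}-\lambda$ satisfies
$$\mathbb E|\tilde\nu|^2+\mathbb E|\nu-\tilde\nu|=O(\varepsilon^2).$$

**Step 2: Strong compactness.** We use the test function of Donsker and Varadhan [9]. A related comparison of a stationary law with its shift appears in [6].

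Extend $\pi$ by zero to $\mathbb Z^K$, and apply $\mathbb E\mathcal Af=0$ to $f=\frac12\log(\pi+t)$ with $t>0$. Bound each term using
$$(\lambda+m)y\le\lambda(e^y-1)+m^2/\lambda\qquad(m\ge-\lambda,\ y\in\mathbb R).$$
Letting $t\downarrow0$ by dominated convergence yields
$$\sum_{k,q}\Big(\sqrt{\pi(q+e_k)}-\sqrt{\pi(q)}\Big)^2\le\frac{\mathbb E|\tilde\nu|^2}{\lambda^2}=O(\varepsilon^2).$$
By Cauchy–Schwarz, $\sum_{k,q}|\pi(q+e_k)-\pi(q)|=O(\varepsilon)$. The densities $p_n(x)=\varepsilon^{-K}\pi(\lfloor x/\varepsilon\rfloor)$ therefore have uniformly bounded variation. Their means are also bounded, so $p_n\to p$ in $L^1$ along a subsequence. Let $X$ have density $p$. Then $L\le\lim L_n$.

**Step 3: The drift.** Suppose $h_n$ is bounded in $L^2(p_n)$. Along a subsequence, there is $h\in L^2(p)$ with $\int h_nfp_n\to\int hfp$ for all bounded measurable $f$. Indeed, $h_n\sqrt{p_n}$ has a weak $L^2$ limit, while $\sqrt{p_n}\to\sqrt p$ strongly.

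Let $u$ be such a limit of $u_n(x)=\nu(\lfloor x/\varepsilon\rfloor)/(\lambda\varepsilon)$. For $f\in C_c^\infty$, Taylor expansion of (2) gives
$$\mathbb E\Big[\nabla^2f(\varepsilon Q)-\frac{\nu}{\lambda\varepsilon}\cdot\nabla f(\varepsilon Q)\Big]=O\Big(\varepsilon+\mathbb E|\nu|+\frac{\mathbb E|\nu-\tilde\nu|}\varepsilon\Big).\tag{16}$$
This proves (11).

For a bounded field $h$, take $y=\lambda\varepsilon h(x)$ in (7) and integrate against $p_n$. Since $\mathbb E\ell\le\lambda^2\varepsilon^2/2$, the limit gives $2\langle h,u\rangle-\langle h,Mh\rangle\le1$. Optimizing over $h$ gives $\langle u,M^{-1}u\rangle\le1$. Hence $C\le\underline C_j$.

**Step 4: Separability.** For an additive auction, put $z_k=v_k(q_k)-v_*$. Equality in (7) and convexity give
$$z\cdot\nu\ge\widetilde\Phi(z)\ge c\min(|z|^2,|z|).$$
Thus $\min(|z|,1)\le|\nu|/c$. Let $w_{n,k}(x_k)$ be $z_k$ at $q_k=\lfloor x_k/\varepsilon\rfloor$, clipped to $[-1,1]$ and divided by $\lambda\varepsilon$. Then $w_n$ is bounded in $L^2(p_n)$. Let $w$ be its limit in the sense of Step 3.

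On $\{|z|\le\eta\}$, (8) gives $|u_n-Mw_n|\le c_\eta|w_n|$, where $c_\eta\to0$ as $\eta\to0$. The complementary event has probability $O(\varepsilon^2/\eta^2)$. By Cauchy–Schwarz, $\int|u_n-Mw_n|p_n\to0$. Hence $u=Mw$.

Finally, let $|f|\le1$ and $\mathbb E[f(X)\mid X_k]=0$. Splitting $w_{n,k}$ at absolute value $A$ gives
$$\Big|\int w_{n,k}fp_n\Big|\le A\|p_n-p\|_{L^1}+O(1/A).$$
Let $n\to\infty$ and then $A\to\infty$. We obtain $\mathbb E[w_kf]=0$ for all such $f$, so $w_k$ is a function of $X_k$. ∎

## Appendix C: Proof of Lemma 3

We use the following theorem of Bogachev and Röckner [10]; see also [11, Sec. 3.1].

> If (11) holds and $\mathbb E|u(X)|^2<\infty$, then $X$ has a density $p$ with $\sqrt p\in H^1(\mathbb R^K)$. Moreover, $\sigma:=-\nabla p/p$ equals $\mathcal Pu$, where $\mathcal P$ is the orthogonal projection in $L^2(p;\mathbb R^K)$ onto the closure $\mathcal G$ of $\{\nabla f:f\in C_c^\infty\}$.

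For a fixed vector $d$, every square integrable field $h(d\cdot x)\,d$ lies in $\mathcal G$. For $h\in C_c^\infty(\mathbb R)$, this follows by multiplying a bounded primitive by expanding cutoffs. The general case follows by density. In particular, $w\in\mathcal G$.

Since $u=a'w-(a'-\delta')\Pi w$, we have $\sigma=a'w-(a'-\delta')\mathcal P\Pi w$. Therefore
$$\langle\Pi w,\sigma\rangle=a'\|\Pi w\|^2-(a'-\delta')\|\mathcal P\Pi w\|^2\ge\delta'\|\Pi w\|^2.$$
On the other hand, integration by parts and density give $\mathbb E[w_i(X_i)\sigma_k]=0$ for $i\ne k$. Hence
$$\langle\Pi w,\sigma\rangle=\frac1K\sum_{i,k}\mathbb E[w_i\sigma_k]=\frac1K\langle w,\sigma\rangle=\frac1K\langle w,u\rangle.$$
This proves (12). Then (13) follows from
$$\|w\|^2=\frac{\langle w,u\rangle}{a'}+\Big(\frac1{\delta'}-\frac1{a'}\Big)\delta'\|\Pi w\|^2.\qquad∎$$

We record two further facts for later use. First, put $S=\sum_kX_k$ and $\bar u=\sum_ku_k/K$. For any stationary pair and bounded Lipschitz $h$, the same argument gives
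$$\mathbb Eh'(X_k)=\mathbb E[h(X_k)u_k],\qquad \mathbb Eh'(S)=\mathbb E[h(S)\bar u].\tag{17}$$
By monotone and dominated convergence, (17) extends to square integrable nondecreasing $h$ whose truncations are Lipschitz.

Second, suppose $Y\ge0$ has finite mean, $U\in L^2$, and $\mathbb Eh'(Y)=\mathbb E[h(Y)U]$ for all $h\in C_c^\infty(\mathbb R)$. Then
$$\mathbb EU^2\ge\kappa/(\mathbb EY)^2.\tag{18}$$
Indeed, by the quoted theorem, $Y$ has density $\psi^2$ with $\psi\in H_0^1(0,\infty)$ and $4\int\psi'^2\le\mathbb EU^2$. The classical Dirichlet ground state of a linear potential gives $\int\psi'^2+t^3\mathbb EY\ge\zeta_1t^2$ for all $t>0$. Take $t=2\zeta_1/(3\mathbb EY)$.

## Appendix D: Proof of Lemma 4

**Step 1: The table.** Set $\delta'=\omega\delta$, $a'=a+(\omega-1)\delta$ and $M'=\delta'\Pi+a'\Pi^\perp$. Define $T$ by (13). Fix $\eta>0$ and $\alpha\ge\max(2T,12/\delta)$. Choose $x_1$ with $Tw_0(x_1)=-\alpha/\eta$, and let
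$$w(x)=\begin{cases}-\alpha/x,&0<x\le\eta,\\ Tw_0(x-\eta+x_1),&x>\eta.\end{cases}$$
This function is continuous and increasing. By (14) and $\alpha\ge2T$,
$$2w'/T-w^2/T^2+4x\le4(\zeta_1+\eta)\qquad(x\ne\eta).\tag{19}$$

For a small constant $\eta_0>0$, put
$$x_k=\varepsilon(q_k+\lambda\alpha/\eta_0),\qquad w_k=w(x_k),\qquad z_k=\min(\lambda\varepsilon w_k,\eta_0).$$
Use the levels $b_k=v_*+z_k$ and $v_k=v_*+\omega z_k$. For small $\varepsilon$, we have $|z_k|\le\eta_0$, and $z_k=-\eta_0$ when $q_k=0$. By (8), $\nu=M'z+o(|z|)$.

**Step 2: Stability and moments.** Let $f_k=f(q_k)=w_k^3$. Both $f_k$ and $z_k$ are odd nondecreasing functions of $w_k$. Hence $f\cdot\Pi^\perp z\ge0$ by Chebyshev's sum inequality, and $f\cdot z\ge\max_k|f_k|\max_k|z_k|$. We can therefore fix $\eta_0$, independently of $\varepsilon$, so that all $\mu_k$ are positive and
$$f\cdot\nu\ge\frac\delta2f\cdot z=\frac{\delta\lambda\varepsilon}2\sum_km_k,\qquad m_k=|w_k|^3\min\Big(|w_k|,\frac{\eta_0}{\lambda\varepsilon}\Big).$$

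We have $w'=w^2/\alpha$ on $(0,\eta)$, and $w'$ is bounded elsewhere. Thus, with constants independent of $\varepsilon$,
$$f(q_k+1)-f(q_k)\le\varepsilon\big(3m_k/\alpha+c(1+w_k^2)\big).$$
The function $V(q)=\sum_k\sum_{i=1}^{q_k}f(i)$ is bounded below. Since $f(0)<0$,
$$\mathcal AV\le\lambda\sum_k[f(q_k+1)-f(q_k)]-f\cdot\nu\le\lambda\varepsilon\sum_k\Big(c'-\frac\delta8m_k\Big).$$
The chain is irreducible with bounded rates. The Foster–Lyapunov criterion gives positive recurrence and $\mathbb Em_k=O(1)$. Consequently,
$$\mathbb E|w_k|^3+\mathbb Ex_k^{3/2}=O(1),\qquad \Pr[Q_k=0]=O(\varepsilon^4).\tag{20}$$

By (8) and (9), the excess power $\Delta(\varepsilon)$ is positive and $O(\varepsilon^2)$. It is also continuous in $\varepsilon>0$: the rates and powers are bounded and continuous, and the stationary laws are unique and locally tight. Hence every small $\Delta$ equals $\Delta(\varepsilon)$ for some $\varepsilon$ that tends to zero with $\Delta$.

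**Step 3: The limit.** By (20), any sequence $\varepsilon\to0$ has a subsequence along which $x$ converges in law to some $X\in(0,\infty)^K$. Both $x_k$ and $w_k^2$ are uniformly integrable. By (16), $X$ and $u=M'w$ form a stationary pair. By (8) and (9),
$$\frac{2\Delta(\varepsilon)}{\lambda^2\varepsilon^2}\to\mathcal E:=\delta\omega^2\|w\|^2+(a-\delta)\|\Pi^\perp w\|^2.$$
So the quantity (10) for these policies tends to $a\mathcal EL^2/(\kappa K^3)$.

Write $\mathcal E'=\langle w,u\rangle$, which equals $\sum_k\mathbb Ew'(X_k)$ by (17). Summing (19) over users and using (13) gives
$$\frac{\mathcal E'}{4T}+L\le K(\zeta_1+\eta).$$
By the arithmetic–geometric mean inequality,
$$\mathcal E'L^2\le\kappa K^3T(1+\eta/\zeta_1)^3.$$

Next, $\mathcal E=\omega\,\delta'\|\Pi w\|^2+h\,a'\|\Pi^\perp w\|^2$, where $h=1+\omega(\omega-1)/(\chi+\omega-1)\le\omega$. By (12),
$$\mathcal E\le\frac{\omega+(K-1)h}K\,\mathcal E'\le\Big(1+\frac{\omega(\omega-1)}\chi+\frac{\omega-1}K\Big)\mathcal E'.$$
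Finally, $aT\le1+(\chi/\omega-1)/K$. Combining these bounds and letting $\eta\downarrow0$ proves (15). ∎

## Appendix E: Proof of Lemma 5

**Step 1: The limiting table.** Use the sequence from Appendix B. Put $z(q)=v(q)-v_*$ and $f_n(x)=z(\lfloor x/\varepsilon\rfloor)/(\lambda\varepsilon)$. Let $R(y)=\widetilde\Phi(y\mathbf 1)/K=\delta y^2/2+o(y^2)$. For $x\in\varepsilon\mathbb Z_+$, equation (4) becomes
$$f_n(x+\varepsilon)-f_n(x)=\varepsilon\Big(\theta_n-\beta_nx+\frac{R(\lambda\varepsilon f_n(x))}{\lambda^2\varepsilon^2}\Big),\tag{21}$$
with rescaled constants $\theta_n$ and $\beta_n>0$.

Choose a compact interval such that $X_1$ has positive probability on each side of it. The functions $f_n$ are monotone, and their clipped versions are bounded in $L^2(p_n)$. They are therefore uniformly bounded on this interval. Summing (21) over its two halves shows that $\theta_n$ and $\beta_n$ are bounded. Assume $\theta_n\to\theta$ and $\beta_n\to\beta\ge0$.

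For fixed $q$, we now have $z(q+1)=z(q)+R(z(q))/\lambda+O(\varepsilon^2)$. The map
$$y\mapsto y+\frac{R(y)}\lambda=\frac{\Phi((v_*+y)\mathbf 1)-\Phi(v_*\mathbf 1)}{K\lambda}$$
sends each $y\in[-v_*,0)$ into $(y,0)$. Its iterates from $-v_*$ increase to zero. Thus, given $\eta>0$, there is a fixed $q_1$ such that $z(q_1)$ converges to a point of $(-\eta,0)$. In particular, $f_n(\varepsilon q_1)\to-\infty$.

While $|z|\le\eta$ and $x$ is bounded, one step of (21) changes $1+f_n^2$ by a factor $1+O(\eta+\varepsilon)$. Hence, from $q_1$ onward, $\arctan f_n$ follows the Euler scheme for
$$A'=(\theta-\beta x)\cos^2A+\tfrac\delta2\sin^2A,\qquad A(0)=-\pi/2.$$
The error per unit length vanishes as $n\to\infty$ and then $\eta\to0$.

Let $x_+\le\infty$ be the first point where $A=\pi/2$. By Gronwall's inequality, $f_n\to f:=\tan A$ locally uniformly on $(0,x_+)$. If $x_+<\infty$, monotonicity gives $f_n\to\infty$ beyond $x_+$, so $X_k<x_+$ almost surely. Therefore $w_k=f(X_k)$, where $f$ is nondecreasing and
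$$f'=\theta-\beta x+\tfrac\delta2f^2,\qquad f(0+)=-\infty.\tag{22}$$

**Step 2: Its slope.** We can write $f=-2\psi'/(\delta\psi)$, where $\psi''=\frac\delta2(\beta x-\theta)\psi$ and $\psi(0)=0$. This gives the Laurent expansion
$$f(x)=-\frac2{\delta x}+\frac{\theta x}3+O(x^2).$$

If $\beta>0$, put $c=(\delta\beta/2)^{1/3}$, $f_0(x)=(c/\delta)w_0(cx)$ and $\theta_0=2c^2\zeta_1/\delta$. If $\beta=0$, put $f_0(x)=-2/(\delta x)$ and $\theta_0=0$. In both cases $f_0$ solves (22) with $\theta_0$ in place of $\theta$, and $f_0'\ge2/(\delta x^2)$.

Let $d=f-f_0$ and $h=\delta(f+f_0)/2$. Then $h'\ge0$, and
$$d'=\theta-\theta_0+hd,\qquad d''=h'd+hd',\qquad d(0)=0,\quad d'(0)=\frac{\theta-\theta_0}3.$$
If $\theta=\theta_0$, then $d=0$. Otherwise, an integrating factor in the second equation shows that $d$ and $d'$ keep the sign of $\theta-\theta_0$.

Suppose $\theta<\theta_0$. Then $f<f_0$, so $x_+=\infty$.

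- If $\beta=0$, then $f<0$ everywhere. This contradicts $\mathbb Ew=M^{-1}\mathbb Eu=0$, which follows from (17).
- If $\beta>0$, then $h\to\infty$, so $d\to-\infty$ at least exponentially. Since $f_0=O(\sqrt x)$, this contradicts the monotonicity of $f$.

Hence $\theta\ge\theta_0$ and $f'\ge f_0'\ge2/(\delta x^2)$. By (17), $\langle w,u\rangle=\sum_k\mathbb Ef'(X_k)$, which proves the lemma. ∎

## Appendix F: Proof of Theorems 1–3

### Theorem 1

The upper bounds follow from Lemma 4, since $\omega=1$ gives an additive auction. For the lower bounds, we may assume $\underline C_j<\infty$ and take the pair and the constant $C$ from Lemma 2.

*Part 1.* By (17), (18) and convexity,
$$\|u\|^2\ge\sum_k\frac\kappa{(\mathbb EX_k)^2}\ge\frac{\kappa K^3}{L^2},\qquad \|\Pi u\|^2=K\,\mathbb E\bar u^2\ge\frac{\kappa K}{L^2}.$$
Now use $a\langle u,M^{-1}u\rangle=\|u\|^2+(\chi-1)\|\Pi u\|^2$.

*Part 2.* By (12), $\langle u,M^{-1}u\rangle\ge K^2\mathbb E\bar u^2/\delta$. Equivalently,
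$$L^2\,\mathbb E\bar u^2\le\kappa KC/\chi.\tag{23}$$
The left side is at least $\kappa$, so $C\ge\chi/K$.

*Part 3.* The derivative in the direction $\Pi^\perp e_k$ annihilates $S$. Thus, for $f,h\in C_c^\infty(\mathbb R)$,
$$\mathbb E\big[f(S)h(X_k)(\Pi^\perp\sigma)_k\big]=(1-1/K)\,\mathbb E\big[f(S)h'(X_k)\big].$$
Using a countable dense family of $h$, we may apply (18) conditionally on $S$. Summing over $k$ and using convexity gives
$$\|\Pi^\perp\sigma\|^2\ge(1-1/K)^2\kappa K^3\,\mathbb ES^{-2}.$$
Since $a\langle u,M^{-1}u\rangle\ge\|u\|^2\ge\|\sigma\|^2$, we obtain $C\ge(1-1/K)^2Y$, where $Y=L^2\mathbb ES^{-2}\ge1$.

Apply (17) to $h(S)=(S+\eta)^{-1}-\mathbb E(S+\eta)^{-1}$, use Cauchy–Schwarz, and let $\eta\downarrow0$. This gives
$$(\mathbb ES^{-2})^2\le\operatorname{Var}(1/S)\,\mathbb E\bar u^2\le(\mathbb ES^{-2}-L^{-2})\,\mathbb E\bar u^2.$$
By (23), $1\le Y^2\le(Y-1)\kappa KC/\chi$. Part 2 gives $C\le1+\chi/K$, and $\kappa<8$. Hence $Y-1\ge\chi/(8(K+\chi))$.

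*Part 5.* Lemma 5 and Jensen's inequality give $\langle w,u\rangle\ge2K^3/(\delta L^2)$, so $C\ge2\chi/\kappa$. ∎

### Theorem 3

We use the inequalities
$$\underline C_j/\overline C_{\rm opt}\le\underline\rho_j^{\,2}\le\overline\rho_j^{\,2}\le\overline C_j/\underline C_{\rm opt}.$$
Put $t=(\sqrt\chi-1)/K$. Then $\Psi(\sqrt\chi)\le(1+t)(2+t)\le3.09(1+t^2)$. Since $t\le\gamma$ and $t^2\le(\chi-1)/K^2$,
$$\overline C_{\rm opt}\le\overline C_{\rm sh}\le\min\Big\{(1+\gamma)(2+\gamma),\ 3.09\Big(1+\frac{\chi-1}{K^2}\Big)\Big\}.\tag{24}$$
The choice $\omega=1+\sqrt{\gamma\chi}$ gives
$$\overline C_{\rm opt}\le\overline C_{\rm sh}\le(1+\gamma^{1/2}+\gamma+\gamma^{3/2})(1+\gamma^{1/2}).\tag{25}$$

Part 1 of Theorem 1 and (24) give $\overline\rho_{\rm sh}\le\sqrt{3.09}<1.76$, as well as the limit for $\gamma\to\infty$. The limit for $\gamma\to0$ follows from (25). The best-CSI bound follows from part 5, (24) and $\sqrt{2/\kappa}>0.51$. ∎

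### Theorem 2

*Part 1.* Parts 1 and 2 of Theorem 1 give $\overline\rho_{\rm add}\le\Lambda$. They also give
$$\underline C_{\rm add}\ge\max\Big(1,\frac\chi K\Big)\ge\frac12\Big(1+\frac{\chi-1}K\Big).$$
With (24), this yields $\underline\rho_{\rm add}^{\,2}\ge\Lambda^2/6.18\ge(0.4\Lambda)^2$.

*Part 2.* The inequality follows from $\underline C_{\rm add}\ge\chi/K=K\gamma^2$ and (24). By part 1 of Lemma 6, $\gamma\to\infty$ as $r\to\infty$. This gives the supremum.

*Part 3.* If $\chi/K\to0$, then $\Lambda\to1$. Conversely, suppose $\chi/K\ge c>0$ along a subsequence. After a further extraction, one of two cases holds.

- If $\gamma\to0$, then (25) and part 3 of Theorem 1 give $\liminf\underline\rho_{\rm add}^{\,2}\ge1+c/(8(1+c))$.
- If $\gamma$ is bounded away from zero, then part 2 above gives $\underline\rho_{\rm add}\to\infty$. ∎

## Appendix G: Proof of Lemma 6

*Part 1.* As $r\to\infty$, we have $v_*\to\infty$. Apply Fatou's lemma to (6).

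*Part 2.* Here $\log v_*\to r$. In terms of the original $F$ and $\varphi$, the integral in (6) becomes
$$\tau^{-1}\int H(\tau\xi+\log v_*)F^{K-2}\varphi^2\,d\xi.$$
It diverges by Fatou's lemma.

*Part 3.* Let $g_{(1)}\ge g_{(2)}$ be the two largest of $K$ unit exponentials. The density of $g_{(2)}$ is $K(K-1)(1-e^{-g})^{K-2}e^{-2g}$. Hence (6) reads
$$\chi=1+\frac{K}{(K-1)p_*}\,\mathbb E\big[g_{(2)}H(\log(v_*g_{(2)}))\big].$$
For $i=1,2$, the standard estimates for exponential extremes give $g_{(i)}/\log K\to1$ and $\log(g_{(i)}/\log K)\to0$ in every $L^p$ with $p<\infty$. By (5), $\log(v_*\log K)=r+o(1)$ uniformly over $r\ge r_0$, and so $p_*\to1$.

Finally, $|H(t)/H(r)-1|\le c(|t-r|+|t-r|^2)$ for $r\ge r_0$, where $c$ depends only on $r_0$. Cauchy–Schwarz now gives $\chi\sim H(r)\log K$. ∎
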